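# Backward Elimination for Jackknife Model Averaging: Optimality for Nested Sieves and a Spline Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2014) proposed a way to approximate jackknife model averaging (JMA) without quadratic programming: fit weights that sum to one, delete the model with the most negative weight, and repeat. We study the resulting estimator. For nested sieves we show that, with probability tending to one, its integrated squared error is within a factor $1+\varepsilon$ of the best on the weight simplex, up to an additive term of order $(\log n)^3/n$. This requires sub-Gaussian errors, uniformly vanishing approximation error, and a bound on the growth of the largest model.

Nesting cannot be dropped. For every degree $p\ge1$ we construct a fixed sieve of evenly spaced splines on which the estimator is inconsistent for an open set of smooth regression functions. The regressor is uniform, the numbers of knots stay within a bounded distance of powers of two, and the largest dimension grows but is at most a small multiple of $n^{1/(2p+3)}$. With probability tending to one, the algorithm deletes every model beyond a fixed initial set. Exact JMA and cross-validation selection remain consistent, and attain the rate $n^{-(2p+2)/(2p+3)}$ when the largest dimension has order $n^{1/(2p+3)}$.

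## 1 Introduction

An averaging estimator is defined by an optimization problem, but the estimate that gets reported is the output of an algorithm. For jackknife model averaging the problem is a quadratic program on a simplex. Hansen (2014, Section 15) suggested a substitute that needs only least-squares regressions, and described its output as a close approximation to JMA. We call this procedure *backward elimination*. His optimality theorem concerns the exact weights, so it gives no guarantee for the substitute.

In this paper we supply a guarantee and show where it ends. Suppose the sieve is nested, the errors are sub-Gaussian, the approximation error vanishes uniformly, and the largest model does not grow too quickly. Then backward elimination satisfies an oracle inequality over the whole simplex, with leading constant arbitrarily close to one. With a scalar regressor we can allow $n^{1/2-\delta}$ spline terms or $n^{1/3-\delta}$ polynomial terms.

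Our main example shows that without nesting even consistency can fail. Splines with $2,4,8,\dots$ equal cells are nested. We replace each large power of two by a fixed number of nearby integers. For a uniform regressor and an open set of smooth regression functions, backward elimination then removes the largest group of models, then the next largest, and so on until only the first group is left. The example limits the largest dimension to a small multiple of the rate-optimal order. Exact JMA and cross-validation (CV) selection can attain the optimal rate within this limit.

Combining estimators by cross-validation goes back to Stone (1974), Wolpert (1992) and Breiman (1996). Hansen (2007) and Hansen and Racine (2012) proved optimality over discrete weight sets. Peng, Li and Yang (2023) obtained an oracle inequality over the full simplex for nested Mallows averaging, and our Lemma 2 is a jackknife counterpart of their bound. All of these optimality results concern exact minimizers.

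For nested models and Mallows-type criteria, choosing the weights is an isotonic regression problem; see Beran and Dümbgen (1998) and Chen, Klusowski and Tan (2023). This connection is the starting point of our positive result.

The closest work on the algorithm is Kosachev (2026), who studies the same deletion rule for deterministic quadratic programs. He shows that deciding its correctness is coNP-complete, discusses sufficient conditions such as diagonal dominance, and traces the rule to earlier sources including Cevikalp, Triggs, Jurie and Polikar (2008). It is therefore known that the rule can miss the minimizer. That leaves the statistical question open, since an incorrect set of models may still give an efficient estimator, and a matrix of spline residuals is far from arbitrary. We know of no earlier optimality or inconsistency theorem for the rule in sieve regression.

Section 2 sets out the model and Section 3 the algorithm. Section 4 treats nested sieves. Section 5 states the counterexample, and Section 6 explains how it works. Section 7 summarizes. The regularity conditions are collected in Section 8 and the proofs in Section 9.

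## 2 Sieve Regression and Averaging

The observations $(y_i,x_i)$, $i=1,\dots,n$, are independent and identically distributed, $x_i$ has density $f$, and

$$y_i=g(x_i)+e_i,\qquad \mathbb E(e_i\mid x_i)=0,\qquad \sigma_i^2=\mathbb E(e_i^2\mid x_i).$$

We write $\|\cdot\|$ for the $L^2(f)$ norm, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of a vector.

Model $m$ has $K_m$ regressors $z_{mi}=Z_m(x_i)$, where $1\le K_1<K_2<\cdots$ and $Q_m=\mathbb E z_{mi}z_{mi}'$ is nonsingular. The sequence of models does not depend on $n$, and we use the first $M=M_n$ of them. Let $r_m$ be $g$ minus its $L^2(f)$ projection on model $m$. Set $\phi_m=\|r_m\|$ and $\Omega_m=\mathbb E z_{mi}z_{mi}'\sigma_i^2$.

Let $\widehat g_m$ be the least-squares estimator, with residual vector $\hat e_m$ and leverage values $h_{mi}$. The vector of leave-one-out errors is $\tilde e_m=D_m\hat e_m$, where $D_m=\operatorname{diag}\{(1-h_{mi})^{-1}\}$. For weights that sum to one, put $\widehat g_w=\sum_m w_m\widehat g_m$, $\tilde e_w=\sum_mw_m\tilde e_m$, and

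$$CV_n(w)=n^{-1}|\tilde e_w|^2=w'Sw,\qquad S_{lm}=n^{-1}\tilde e_l'\tilde e_m.$$

The JMA weights $\widehat w$ minimize $CV_n$ over the unit simplex $\mathcal H$. CV selection minimizes it over the vertices of $\mathcal H$, and we denote the selected vertex by $\widehat w_{CV}$.

We measure accuracy by the integrated squared error

$$ISE_n(w)=\|\widehat g_w-g\|^2 .$$

Bounds in probability on this quantity need no conditions on moments of the inverse design matrix. For nested sieves we also use the approximation to its mean from Hansen (2014, Theorem 4; 2015),

$$IMSE_n^*(w)=\sum_{l,m}w_lw_m\Big(\phi_{l\vee m}^2+\frac1n\operatorname{tr}\big(Q_{l\wedge m}^{-1}\Omega_{l\wedge m}\big)\Big).$$

## 3 Backward Elimination

For a set $A$ of active models, let $\bar w(A)$ minimize $CV_n$ over the vectors that are supported on $A$ and sum to one. Signs are unrestricted, so this is a linear regression. Start from $A=\{1,\dots,M\}$.

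1. Compute $\bar w(A)$. If it has no negative entry, stop.
2. Otherwise delete from $A$ the model with the most negative weight, and return to Step 1.

Denote the final set by $\check A$ and the final weights by $\check w$. Our results hold however ties and non-unique minimizers are resolved.

The vector $\check w$ is an exact JMA solution for the models in $\check A$. Since a deleted model never returns, the question is whether $\check A$ still supports a good estimator.

## 4 Asymptotic Optimality for Nested Sieves

**Theorem 1** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a $C<\infty$ such that, with probability tending to one,*

$$ISE_n(\check w)\le(1+\varepsilon)\min\Big\{\inf_{w\in\mathcal H}ISE_n(w),\ \inf_{w\in\mathcal H}IMSE_n^*(w)\Big\}+\frac{C(\log n)^3}{n} \tag{1}$$

*and*

$$\|\widehat g_{\check w}-\widehat g_{\widehat w}\|^2\le\varepsilon\inf_{w\in\mathcal H}IMSE_n^*(w)+\frac{C(\log n)^3}{n}. \tag{2}$$

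Assumption 1 requires sub-Gaussian errors and allows heteroskedasticity. Assumption 2 requires nesting, uniform approximation and a growth bound. Both are stated in Section 8.

When the oracle error is of larger order than $(\log n)^3/n$, inequality (1) gives asymptotic optimality. Inequality (2) then says that the distance to exact JMA is negligible relative to the oracle error. The weights are not restricted to a grid.

To see why nesting helps, consider a Mallows criterion. Each cumulative weight is then the increase in the penalty between two adjacent active models, divided by the decrease in the residual sum of squares. Deleting an interior model with negative weight pools two ratios that are out of order, as in isotonic regression.

With the jackknife criterion the equations for these ratios are coupled, and their denominators can be close to zero. Intermediate weights may therefore be very large. The proof bounds the effect of the coupling in terms of the most negative weight, which is exactly the weight on which the algorithm acts.

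## 5 Inconsistency for Non-Nested Splines

Let $\mathcal S_N$ be the splines of degree $p$ on $[0,1]$ with simple knots at $1/N,\dots,(N-1)/N$. This space has dimension $N+p$.

**Theorem 2** *Fix $p\ge1$. There exist integers $N_1<N_2<\cdots$, all within a bounded distance of powers of two, a nonempty open set $\mathcal G\subset C^{2p+1}[0,1]$, an integer $L$, and a constant $c_0>0$ with the following property.*

*Let model $m$ be $\mathcal S_{N_m}$. Suppose that $x_i\sim U[0,1]$, $g\in\mathcal G$, Assumption 1 holds with sub-Gaussian scale $\overline\sigma$, and*

$$M_n\to\infty,\qquad \overline\sigma^2K_{M_n}^{2p+3}\le c_0n. \tag{3}$$

*Then there are $c>0$ and $C<\infty$ such that, with probability tending to one,*

$$\check A\subset\{1,\dots,L\},\qquad ISE_n(\check w)\ge c,$$

*while*

$$ISE_n(\widehat w)+ISE_n(\widehat w_{CV})\le CK_{M_n}^{-2p-2}.$$

Neither the sieve nor the distribution of the data changes with $n$. The errors may be homoskedastic and normal. Since $\mathcal G$ is open, $g$ may be a polynomial. There are only $O(\log n)$ models, and no two have the same dimension.

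If $K_{M_n}$ has order $n^{1/(2p+3)}$, exact JMA and CV selection converge at the rate $n^{-(2p+2)/(2p+3)}$. For quadratic splines this is $n^{-6/7}$, while the error of backward elimination does not tend to zero. On the same data and with the same bound on the dimension, Theorem 1 applies to the nested sieve $\mathcal S_2,\mathcal S_4,\mathcal S_8,\dots$.

The example has three limitations. Condition (3) keeps all the candidates in the range where bias dominates variance. The numbers of knots form a specially chosen subsequence, and we make no claim about the consecutive sequence $N_m=m$. Finally, the constants are very large, so the example rules out a general guarantee but does not describe typical small samples. It does not conflict with Theorem 5 of Hansen (2014), which concerns exact weights and nested models.

## 6 How the Example Works

Let $\xi_0,\xi_1,\dots$ be orthogonal, with $\|\xi_j\|^2$ proportional to $q^j$, where $q=4^{-(p+1)}$. For $j\ge1$ define

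$$\chi_j=\begin{cases}2\xi_{j-1}-\xi_j,& j\text{ odd},\\ 8\xi_{j-2}-4\xi_{j-1}-3\xi_j,& j\text{ even}.\end{cases} \tag{4}$$

Think of $\chi_j$ as the bias of the $j$th estimator. These biases tend to zero geometrically. Nevertheless, for every $J\ge2$, the best combination of $\chi_1,\dots,\chi_J$ with weights summing to one gives its most negative weight to $\chi_J$. Table 1 shows the weights, computed from the formulas in the proof of Lemma 5.

Table 1: Weights minimizing $\|\sum_{j\le J}\omega_j\chi_j\|$ subject to $\sum_j\omega_j=1$, for $p=2$

| | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ | $\omega_5$ |
|---|---|---|---|---|---|
| $J=5$ | 0.00 | 0.00 | 2.65 | −0.66 | **−0.98** |
| $J=4$ | 0.04 | −0.01 | 1.30 | **−0.33** | |
| $J=3$ | 2.65 | −0.66 | **−0.98** | | |
| $J=2$ | 1.33 | **−0.33** | | | |

The bias of a single spline cannot be prescribed in this way. To first order it is a fixed periodic wave of frequency $N$, multiplied by $N^{-p-1}g^{(p+1)}(x)$. But when $N$ is a power of two plus an offset $k$, the wave has local phase $kx$. By choosing $g^{(p+1)}$ we can control the joint distribution of these phases across different offsets.

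The biases in the $j$th group of splines then behave like a common term $\chi_j$ plus mutually orthogonal deviations. We show that the pattern of Table 1 survives these deviations, including at the steps where a group has been only partly deleted.

## 7 Summary

For nested sieves satisfying Assumptions 1 and 2, backward elimination is as accurate as exact JMA to first order, apart from a term of order $(\log n)^3/n$. For non-nested sieves it can be inconsistent, even with evenly spaced splines, in a range of dimensions where exact JMA and CV selection are consistent.

With non-nested models its output should therefore be checked. Convexity gives the computable bound

$$CV_n(\check w)-CV_n(\widehat w)\le2\big[\check w'S\check w-\min_m(S\check w)_m\big].$$

The algorithm of Wolfe (1976) uses this quantity to readmit deleted models. It also needs only least-squares calculations, and it returns the exact solution.

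## 8 Regularity Conditions

**Assumption 1** *For some $0<\underline\sigma\le\overline\sigma<\infty$, almost surely $\sigma_i^2\ge\underline\sigma^2$ and $\mathbb E\big(\exp(e_i^2/\overline\sigma^2)\mid x_i\big)\le2$.*

Let $\zeta_m^2=\sup_xZ_m(x)'Q_m^{-1}Z_m(x)$.

**Assumption 2**

1. *The models are nested and $M_n\to\infty$.*
2. *$\sup_x|r_m(x)|$ is finite for each $m$ and tends to zero as $m\to\infty$.*
3. *$\zeta_{M_n}^2K_{M_n}=O(n^{1-\delta})$ for some $\delta>0$.*

Assumption 1 implies $\sigma_i^2\le\overline\sigma^2$. It is stronger than the moment condition in Hansen (2014). Assumption 2.3 slightly strengthens the condition $\zeta^2K/n\to0$ of Newey (1997).

Suppose $x_i$ is scalar, with density bounded away from zero on its support, a compact interval. Then $\zeta_m^2=O(K_m)$ for evenly spaced splines and $\zeta_m^2=O(K_m^2)$ for power series. Assumption 2.3 is thus weaker than the respective conditions $K^3/n=O(1)$ and $K^4/n=O(1)$ in Hansen (2014). In both cases Assumption 2.2 holds for continuously differentiable $g$, because $\sup_x|r_m(x)|$ is at most $1+\zeta_m$ times the best uniform approximation error.

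## 9 Technical Proofs

Write $\lambda=\log n$ and $K=K_M$, and take $n$ large. Inside vector expressions, a function stands for its vector of sample values. Let $P_m$ be the projection matrix of model $m$, and $X=(x_1,\dots,x_n)$. The constants $c,C$ may change from line to line.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian tail bound in the following form. If a matrix $B$ and a vector $a$ are determined by $X$, then under Assumption 1 each of

$$|e'Be-\mathbb E(e'Be\mid X)|\le C\lambda\|B\|_F,\qquad |a'e|\le\lambda|a| \tag{5}$$

fails with probability $O(n^{-3})$, uniformly in $B$ and $a$. Here $\|\cdot\|_F$ is the Frobenius norm.

### 9.1 Nested Sieves

Assumptions 1 and 2 are in force in this subsection. Set

$$h=\max_ih_{Mi},\qquad b_m=|(I-P_m)g|^2,\qquad t_m=\sum_ih_{mi}\sigma_i^2,\qquad \eta=n^{-\delta/4},\qquad \Lambda=\lceil\lambda^3\rceil,$$

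with $P_0=0$ and $K_0=t_0=0$. The sequence $b_m$ is non-increasing and $b_m\le|r_m|^2\le Cn$. For $l<m$,

$$\underline\sigma^2(K_m-K_l)\le t_m-t_l\le\overline\sigma^2(K_m-K_l).$$

Choose orthonormal vectors $\varphi_1,\dots,\varphi_K$, determined by $X$, whose first $K_m$ members span the range of $P_m$. Let $\mathcal N_m$ count the indices $k\le K_m$ with $(\varphi_k'y)^2\le8\eta$.

**Lemma 1** *With probability tending to one, the following hold for all $0\le l<m\le M$ and $1\le m'\le M$, where $\Pi=P_m-P_l$ and $k=K_m-K_l$.*

*(a) $|u|^2=(1+O(\eta))\,n\|u\|^2$ uniformly over functions $u$ in model $M$, and $Kh\le Cn^{-\delta}$.*

*(b) $|e|_\infty\le\lambda$ and $|\hat e_m-e-r_m|_\infty\le C\lambda\sqrt{Kh}$. In particular $|\hat e_m|_\infty\le2\lambda$.*

*(c) $|e'\Pi e-(t_m-t_l)|\le C\lambda\sqrt k$, $\ |e'\Pi g|\le\lambda|\Pi g|$, and $|e'(I-P_m)g|\le\lambda\sqrt{b_m}$.*

*(d) $\big|\sum_i\Pi_{ii}(e_i^2-\sigma_i^2)\big|+\big|\sum_i\Pi_{ii}e_ir_{m'i}\big|\le C\lambda\sqrt{hk}$.*

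*(e) $\mathcal N_m\le K_m/\lambda$.*

*(f) For $l\ge1$, $|\Pi y|^2\le C(b_l+K_m+\lambda^2)$. If $k\ge\Lambda$, then $|\Pi y|^2\ge\underline\sigma^2k/2$.*

**Proof of Lemma 1:** Normalize $Q_m=I$. The sample design matrix of model $M$ differs from $I$ by a matrix with expected squared Frobenius norm at most $\zeta_M^2K/n$. Markov's inequality gives the first part of (a), and then $h\le2\zeta_M^2/n$.

Since $K\le\zeta_M^2$, we have $M\le K=O(\sqrt n)$. A union bound in (5) gives (c), (d) and $|e|_\infty\le\lambda$. For (d) we use $\sum_i\Pi_{ii}^2\le hk$.

Each coordinate of $\sum_iz_{mi}r_{mi}$ is a sum of independent centered terms, with variance at most $C$ and magnitude at most $C\zeta_M$. By Bernstein's inequality all these coordinates are at most $\lambda\sqrt n$ in magnitude, with probability tending to one. Together with (a) and (c), this gives $|P_m(e+r_m)|\le C\lambda\sqrt K$. Every $v$ in the range of $P_M$ satisfies $|v|_\infty\le\sqrt h\,|v|$, and $\hat e_m=(I-P_m)(e+r_m)$. This proves (b).

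Since $|\varphi_k|_\infty\le\sqrt h$, the Berry–Esseen theorem gives

$$\mathbb P\big((\varphi_k'y)^2\le8\eta\mid X\big)\le C(\sqrt\eta+\sqrt h).$$

Also $\max_m\mathcal N_m/K_m\le\sum_{k\le K}k^{-1}1\{(\varphi_k'y)^2\le8\eta\}$. On the event in (a), this sum has conditional mean at most $C\lambda\sqrt\eta$. Markov's inequality gives (e).

Finally, (c) gives the upper bound in (f), and also $|\Pi y|^2\ge\underline\sigma^2k-C\lambda\sqrt k-\lambda^2$. This implies the lower bound. ■

Lemmas 2–4 are deterministic statements on the event of Lemma 1. Define

$$\mathcal L(w)=\Big|\sum_mw_mP_my-g\Big|^2,\qquad R(w)=\sum_{l,m}w_lw_m(b_{l\vee m}+t_{l\wedge m}),\qquad \rho_m=\sqrt{b_m+t_m}.$$

Lemma 1(c) implies

$$|\hat e_m|^2=|e|^2+b_m-t_m+O(\lambda\rho_m). \tag{6}$$

**Lemma 2** *Uniformly over $w\in\mathcal H$,*

$$|\mathcal L(w)-R(w)|+\big|nCV_n(w)-|e|^2-R(w)\big|\le C\lambda^{3/2}\sqrt{R(w)}.$$

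**Proof of Lemma 2:** For numbers $0\le c_m\le Cn$, let $T(u)=\sum_mw_m1\{c_m>u^2\}$. By Cauchy–Schwarz on $[1,\sqrt{Cn}]$,

$$\sum_mw_m\sqrt{c_m}=\int_0^\infty T(u)\,du\le1+C\sqrt\lambda\Big(\int_0^\infty2uT(u)^2du\Big)^{1/2}.$$

The last integral equals $\sum_{l,m}w_lw_m\min(c_l,c_m)$. Apply this to $b_m$ and to $t_m$. Since $R(w)\ge\underline\sigma^2$, we obtain

$$\sum_mw_m\rho_m\le C\sqrt{\lambda R(w)}.$$

It therefore suffices to compare the $(l,m)$ entries of the quadratic forms, with error $O(\lambda(\rho_l+\rho_m))$.

Take $l\le m$. The entry of $\mathcal L$ is $b_m+e'P_le-e'(P_m-P_l)g$, and Lemma 1(c) applies. For the jackknife criterion,

$$\tilde e_l'\tilde e_m=|\hat e_m|^2+\sum_i(h_{li}+h_{mi})\hat e_{li}\hat e_{mi}+O(\lambda^2Kh).$$

We have $\sum_ih_{Mi}^2\le Kh$ and $|\hat e_m-e|=|P_my-g|\le C\sqrt\lambda\rho_m$. Replacing $\hat e_{li}\hat e_{mi}$ by $e_i^2$ therefore changes the sum by at most $C\lambda^{3/2}\sqrt{Kh}(\rho_l+\rho_m)$. After this replacement the sum is $t_l+t_m+o(1)$, by Lemma 1(d). Now use (6). ■

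We next examine one step of the algorithm. Let $A=\{m_0<\dots<m_J\}$ and $w=\bar w(A)$, and suppose the smallest weight is $-W<0$. Define the cumulative weights $F_j=\sum_{i<j}w_{m_i}$, so that

$$F_0=0,\qquad F_{J+1}=1,\qquad F_{j+1}-F_j=w_{m_j}\ge-W. \tag{7}$$

For $1\le j\le J$, *block* $j$ is the interval $(m_{j-1},m_j]$. Set

$$\Pi_j=P_{m_j}-P_{m_{j-1}},\quad v_j=\Pi_jy,\quad a_j=|v_j|^2,\quad k_j=K_{m_j}-K_{m_{j-1}},\quad d_j=t_{m_j}-t_{m_{j-1}}.$$

**Lemma 3** *There is a non-random sequence $\epsilon_n\to0$ such that, at every deletion step and for every block,*

$$|a_jF_j-d_j|\le(\epsilon_n+\eta W)(a_j+k_j).$$

**Proof of Lemma 3:** Summation by parts gives $\tilde e_w=\tilde e_{m_J}+\sum_{j=1}^JF_ju_j$, where

$$u_j=\tilde e_{m_{j-1}}-\tilde e_{m_j}=v_j+(D_{m_{j-1}}-I)v_j-(D_{m_j}-D_{m_{j-1}})\hat e_{m_j}. \tag{8}$$

The first-order conditions are $u_j'\tilde e_w=0$. Put

$$\Phi=1+\max_{1\le j\le J}|F_j|\big(1+\sqrt{a_j/k_j}\big).$$

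Since $v_{ji}^2\le(\Pi_j)_{ii}a_j$,

$$\sum_j|F_jv_{ji}|\le\Phi\sum_j\sqrt{(\Pi_j)_{ii}k_j}\le\Phi\sqrt{Kh}.$$

The $i$th diagonal entry of $D_{m_j}-D_{m_{j-1}}$ is $(1+O(h))(\Pi_j)_{ii}$. Hence the vector $\Delta=\tilde e_w-\hat e_{m_J}-\sum_jF_jv_j$ satisfies $|\Delta_i|\le C\lambda\Phi h_{Mi}$. It follows that

$$|\Delta|+|\tilde e_w-\hat e_{m_J}|_\infty\le C\lambda\Phi\sqrt{Kh},\qquad|\tilde e_w|_\infty\le C\lambda\Phi.$$

Take the inner product of each term in (8) with $\tilde e_w$. By orthogonality, the first gives $a_jF_j+v_j'\Delta$. The second is $O(\lambda\Phi\sqrt{Kh\,a_j})$. The third is $-\hat d_j+O(\lambda^2\Phi\sqrt{Kh}\,k_j)$, where

$$\hat d_j=\sum_i(\Pi_j)_{ii}\,\hat e_{m_j,i}\,\hat e_{m_J,i}.$$

Therefore

$$|a_jF_j-\hat d_j|\le n^{-\delta/3}\Phi\,(\sqrt{a_j}+k_j). \tag{9}$$

By Lemma 1(b) and (d), uniformly in $m'$ and in the block,

$$\sum_i(\Pi_j)_{ii}\,\hat e_{m_j,i}\,\hat e_{m'i}=d_j+O\big(k_j\sup_x|r_{m'}(x)|\big)+o(k_j). \tag{10}$$

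In particular $|\hat d_j|\le Ck_j$.

We now bound $\Phi$. Call a block *full* if $a_j\ge\underline\sigma^2k_j/2$. For a full block, dividing (9) by $\sqrt{a_jk_j}$ gives

$$|F_j|\big(1+\sqrt{a_j/k_j}\big)\le C(1+n^{-\delta/3}\Phi).$$

By Lemma 1(f), any $\Lambda$ consecutive blocks include a full one. So for any block $j$ that is not full, there are indices $j'<j<j''$ within distance $\Lambda$ of $j$, each of which is full or equal to $0$ or $J+1$. By (7),

$$F_{j'}-\Lambda W\le F_j\le F_{j''}+\Lambda W.$$

Since $a_j/k_j\le C$ for such a block, we conclude that $\Phi\le C(1+n^{-\delta/3}\Phi+\Lambda W)$. Thus $\Phi\le C(1+\Lambda W)$, and (9) becomes

$$|a_jF_j-\hat d_j|\le\eta(1+W)(a_j+k_j). \tag{11}$$

It remains to replace $\hat d_j$ by $d_j$. Whenever the largest active model is deleted, $F_J=1+W$, and (11) forces $a_J\le Ck_J$. Summing over all earlier deletions of this kind shows that $|\hat e_{m_J}-\hat e_M|^2\le CK$ at every step. Hence $|\hat e_{m_J}-\hat e_M|_\infty\le C\sqrt{Kh}$, and we may replace $\hat e_{m_J}$ by $\hat e_M$ in $\hat d_j$ with error $o(k_j)$. Equation (10) with $m'=M$ and Assumption 2.2 then give $\hat d_j=d_j+o(k_j)$. ■

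We may assume $\epsilon_n\ge1/\lambda$. For $0\le u\le1$ define $V_u(m)=ub_m+(1-u)t_m$.

**Lemma 4** *Fix $0<\tau<1/4$. Uniformly over $u\in[\tau,1-\tau]$,*

$$\min_{m\in\check A}V_u(m)\le(1+o(1))\min_{m\le M}V_u(m)+C\lambda^3,$$

*where $C$ may depend on $\tau$.*

**Proof of Lemma 4:** Let $\Psi(m)=u(|\hat e_m|^2-|e|^2)+t_m$. By (6),

$$\Psi(m)=V_u(m)+O(\lambda\rho_m),\qquad\Psi(m_j)-\Psi(m_{j-1})=d_j-ua_j. \tag{12}$$

Call a block *thin* if $a_j<4\eta k_j$. A thin block has $k_j<\Lambda$ and $k_j\le2(\mathcal N_{m_j}-\mathcal N_{m_{j-1}})$. For any other block, Lemma 3 gives

$$|a_jF_j-d_j|\le\epsilon_n(a_j+k_j)+a_jW/2. \tag{13}$$

With a sufficiently large constant $C'$, define

$$\operatorname{cost}(l,m)=C'\epsilon_n\big(|(P_m-P_l)y|^2+K_m-K_l\big)+C'(\mathcal N_m-\mathcal N_l).$$

This is non-negative and additive over adjacent intervals. Suppose that $m_j$ is deleted, so that $F_{j+1}=F_j-W$. We establish two claims.

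*Claim R. If $j=0$ or $\Psi(m_j)\le\Psi(m_{j-1})$, then $j<J$ and $\Psi(m_{j+1})\le\Psi(m_j)+\operatorname{cost}(m_j,m_{j+1})$.*

If $j\ge1$, then $\underline\sigma^2k_j\le d_j\le ua_j$. Block $j$ is not thin, and (13) gives $F_j\le u+C\epsilon_n+W/2$. This also holds for $j=0$. Hence $F_{j+1}\le u+C\epsilon_n-W/2<1$, so $j<J$. If block $j+1$ is not thin, (13) gives $d_{j+1}-ua_{j+1}\le C\epsilon_n(a_{j+1}+k_{j+1})$. If it is thin, then $d_{j+1}\le2\overline\sigma^2(\mathcal N_{m_{j+1}}-\mathcal N_{m_j})$. The claim follows in both cases.

*Claim L. If $j=J$, or if block $j+1$ is not thin and $\Psi(m_j)\le\Psi(m_{j+1})$, then $j\ge1$ and $\Psi(m_{j-1})\le\Psi(m_j)+\operatorname{cost}(m_{j-1},m_j)$.*

If $j<J$, then $d_{j+1}\ge ua_{j+1}$, so $a_{j+1}+k_{j+1}\le Cd_{j+1}$. Thus (13) gives $F_{j+1}\ge u-C\epsilon_n-W/2$. This also holds for $j=J$. Hence $F_j\ge u-C\epsilon_n+W/2>0$, so $j\ge1$. If block $j$ is not thin, (13) gives $ua_j-d_j\le C\epsilon_n(a_j+k_j)$. If it is thin, then $ua_j\le d_j$. This proves the claim.

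Let $m^*$ minimize $V_u$, and place a marker on it. Whenever the marked model $m_j$ is deleted, move the marker to an active neighbor as follows.

- Suppose $m_j\ge m^*$. Move left if a left neighbor exists and this does not increase $\Psi$. Otherwise move right, using Claim R.
- Suppose $m_j<m^*$. Move right if a right neighbor exists and either this does not increase $\Psi$ or block $j+1$ is thin. Otherwise move left, using Claim L.

No active model ever lies strictly between the marker and $m^*$. The moves that use a claim go outward from $m^*$, so they cross disjoint intervals. The only other move that can increase $\Psi$ crosses a thin block with $m_j<m^*<m_{j+1}$. After such a move,

$$\Psi(m_{j+1})\le\Psi(m^*)+d_{j+1}\le\Psi(m^*)+C\Lambda.$$

Let $\mathcal V$ be the set of models that the marker visits. We have shown that every $m\in\mathcal V$ satisfies

$$\Psi(m)\le\Psi(m^*)+C\Lambda+\operatorname{cost}(\min\mathcal V,\max\mathcal V).$$

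Put $Y=\max_{m\in\mathcal V}V_u(m)$, so that $\rho_m^2\le Y/\tau$ on $\mathcal V$. By Lemma 1(e) and (f), the cost is at most $C\epsilon_n(Y+\lambda^2)$. Using (12) and $\lambda\sqrt Y\le Y/\lambda+\lambda^3$, we find

$$Y\le V_u(m^*)+C\epsilon_nY+C\lambda^3.$$

The marker ends in $\check A$, which proves the lemma. ■

**Proof of Theorem 1:** Regard $w\in\mathcal H$ as a distribution on the models, with quantile function $m(u)$. Then $R(w)=2\int_0^1V_u(m(u))\,du$. Because $t_m-b_m$ is strictly increasing, the minimizers of $V_u$ over any set $A$ are non-decreasing in $u$. Writing $\mathcal H(A)$ for the weights in $\mathcal H$ supported on $A$, we obtain

$$\min_{w\in\mathcal H(A)}R(w)=2\int_0^1\min_{m\in A}V_u(m)\,du.$$

The integrand is non-negative and concave, so its maximum is at most twice its integral. The interval $[\tau,1-\tau]$ therefore carries at least a fraction $1-4\tau$ of the integral. Taking $\tau$ small in Lemma 4 gives

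$$\min_{\mathcal H(\check A)}R\le(1+\varepsilon)\min_{\mathcal H}R+C\lambda^3.$$

Now $\check w$ minimizes $CV_n$ on $\mathcal H(\check A)$, and $\widehat w$ minimizes it on $\mathcal H$. The error in Lemma 2 is at most $\varepsilon R(w)+C\lambda^3$. After relabeling $\varepsilon$,

$$\max\{R(\check w),R(\widehat w)\}\le(1+\varepsilon)\min_{\mathcal H}R+C\lambda^3. \tag{14}$$

To pass to integrated error, write $\widehat g_w-g=u_w-r_M$, with $u_w$ in model $M$. Then

$$nISE_n(w)=n\|u_w\|^2+n\phi_M^2,\qquad\mathcal L(w)=|u_w|^2-2u_w'P_Mr_M+|r_M|^2.$$

Lemma 1(a) and a second-moment calculation give $|P_Mr_M|^2=O_p(\zeta_M^2\phi_M^2)$, where $\zeta_M^2=o(n)$. Also, $|r_M|^2$ has mean $n\phi_M^2$ and variance at most $Cn\phi_M^2$. With probability tending to one, therefore,

$$|\mathcal L(w)-nISE_n(w)|\le\varepsilon\,nISE_n(w)+\lambda^3\quad\text{for all }w\in\mathcal H. \tag{15}$$

Next let $w^*$ minimize $IMSE_n^*$ on $\mathcal H$. We have $b_m\le\sum_ir_{mi}^2$ and, by Lemma 1(a),

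$$t_m\le(1+O(\eta))\,n^{-1}\sum_i\sigma_i^2z_{mi}'Q_m^{-1}z_{mi}.$$

So $R(w^*)$ is at most $1+O(\eta)$ times a sum of independent, non-negative, uniformly bounded variables with total mean $nIMSE_n^*(w^*)$. By Chebyshev's inequality, with probability tending to one,

$$R(w^*)\le(1+\varepsilon)\,nIMSE_n^*(w^*)+\lambda^3. \tag{16}$$

Lemma 2 and (14)–(16) prove (1), both for $\check w$ and for $\widehat w$. Inequality (2) then follows from the identity

$$\tfrac12\|\widehat g_{\check w}-\widehat g_{\widehat w}\|^2=ISE_n(\check w)+ISE_n(\widehat w)-2\,ISE_n\big(\tfrac12(\check w+\widehat w)\big),$$

since the midpoint belongs to $\mathcal H$. ■

### 9.2 The Spline Example

Set $s=p+1\ge2$, so that $q=4^{-s}\le1/16$. We first study the vectors (4), then replace each of them by a group, and finally realize the groups as spline biases.

**Lemma 5** *For some $c>0$ and every finite sequence $\omega$,*

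$$\Big\|\sum_j\omega_j\chi_j\Big\|^2\ge c\sum_jq^j\omega_j^2. \tag{17}$$

*For $J\ge2$, the minimizer of $\|\sum_{j\le J}\omega_j\chi_j\|$ subject to $\sum_j\omega_j=1$ satisfies*

$$-1\le\omega_J\le\min(0,\omega_1,\dots,\omega_{J-1})-\tfrac14.$$

**Proof of Lemma 5:** From (4),

$$\xi_j=\tfrac43\chi_{j-1}-\tfrac13\chi_j\quad(j\ge2\text{ even}),\qquad\xi_j=\tfrac83\chi_{j-2}-\tfrac23\chi_{j-1}-\chi_j\quad(j\ge3\text{ odd}).$$

In each identity the coefficients sum to one. Hence

$$\sum_{j\le J}\omega_j\chi_j=\alpha_1\chi_1+\sum_{j=2}^J\alpha_j\xi_j$$

under an invertible change of variables that preserves the sum of the coordinates. With $\alpha_j=0$ for $j>J$, it is given by $\omega_1=\alpha_1+\frac43\alpha_2+\frac83\alpha_3$ and

$$\omega_j=-\tfrac13\alpha_j-\tfrac23\alpha_{j+1}\quad(j\text{ even}),\qquad\omega_j=-\alpha_j+\tfrac43\alpha_{j+1}+\tfrac83\alpha_{j+2}\quad(j\ge3\text{ odd}).$$

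The vectors $\chi_1,\xi_2,\xi_3,\dots$ are orthogonal, and each $\omega_j$ involves at most three consecutive $\alpha$'s. This proves (17).

At the minimizer, the $\alpha_j$ are inversely proportional to the squared norms of these orthogonal vectors. Thus $0<\alpha_{j-1}\le q\alpha_j$ for $2\le j\le J$, and $\alpha_J\ge15/16$. Every odd $j<J$ has $\omega_j>0$.

If $J$ is even, then $\omega_J=-\alpha_J/3$ and all other entries are at least $-q\alpha_J$. If $J$ is odd, then $\omega_J=-\alpha_J$ and all other entries are at least $-(2+q)\alpha_J/3$. In both cases the gap is at least $(\frac13-\frac1{16})\frac{15}{16}>\frac14$. ■

We use the following perturbation bound twice. Let a positive definite quadratic form $G$ be minimized over an affine set at $w^0$. Suppose a function $\widetilde G$ satisfies $|\widetilde G-G|\le\epsilon G$ on that set, with $\epsilon\le1/2$. Then any minimizer $w$ of $\widetilde G$ on the set satisfies

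$$G(w-w^0)=G(w)-G(w^0)\le4\epsilon\,G(w^0). \tag{18}$$

From now on write $E_\nu(x)=\exp(2\pi\mathrm i\nu x)$, and take the $\xi_j$ to be the real functions

$$\xi_j=\frac1{32}\sum_{\nu=\pm2^{j+2}}(\mathrm i\nu)^{-s}E_\nu\in L^2[0,1].$$

Divide the models into consecutive groups of size $L$, so that model $m$ is in group $j(m)=\lceil m/L\rceil$. Given numbers $\gamma_j\in[1,3]$, define

$$\Gamma(w)=\Big\|\sum_mw_m\chi_{j(m)}\Big\|^2+\sum_m\gamma_{j(m)}q^{j(m)}w_m^2,\qquad|w|_*^2=\sum_mq^{j(m)}w_m^2.$$

Note that $|w|_*^2\le\Gamma(w)$.

**Lemma 6** *There are $L$ and $\epsilon_0\in(0,1/2)$, depending only on $p$, with the following property. Let $A$ consist of groups $1,\dots,J-1$ and a nonempty part of group $J\ge2$. Suppose $|\widetilde\Gamma-\Gamma|\le\epsilon_0\Gamma$ on the vectors that are supported on $A$ and sum to one. Then the smallest entry of any minimizer of $\widetilde\Gamma$ on that set is negative, and it is attained only in group $J$.*

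**Proof of Lemma 6:** The constants in this proof depend only on $p$. By symmetry, the minimizer of $\Gamma$ gives equal weights to the active members of each group. If $l$ members of group $J$ are active, the group totals minimize

$$G_l(\omega)=\Big\|\sum_{j\le J}\omega_j\chi_j\Big\|^2+\frac1L\sum_{j<J}\gamma_jq^j\omega_j^2+\frac1l\gamma_Jq^J\omega_J^2.$$

Let $\omega^J$ be the minimizer when $l=L$. By (17), $G_L$ differs from its first term by a relative error of at most $C/L$. The minimum of that first term is at most $Cq^J$. So (17) and (18) place $\omega^J$ within $CL^{-1/2}$ of the minimizer in Lemma 5. For large $L$ and all $J\ge2$,

$$-2\le\omega_J^J\le\min(0,\omega_1^J,\dots,\omega_{J-1}^J)-\tfrac15. \tag{19}$$

Also $\omega^1=(1)$. We extend $\omega^{J-1}$ by a zero in position $J$.

For a fixed value of $\omega_J$, the minimizer of $G_l$ does not depend on $l$ and is affine in $\omega_J$. The overall minimizer is therefore $\theta\omega^J+(1-\theta)\omega^{J-1}$, where $\theta$ minimizes

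$$(1-\theta)^2G_L(\omega^J-\omega^{J-1})+\theta^2\gamma_Jq^J(\omega_J^J)^2\Big(\frac1l-\frac1L\Big).$$

By (17), $G_L(\omega^J-\omega^{J-1})\ge cq^J(\omega_J^J)^2$. It follows that $\theta\in(0,1]$ and $(1-\theta)/\theta\le C_1/l$. In particular $\theta\ge1/(1+C_1)$.

Multiply all the individual weights by $L/\theta$. A member of group $j<J$ then has weight at least $\omega_j^J-2C_1/l$. By (19), a member of group $J$ has weight

$$\frac Ll\,\omega_J^J\le\min(0,\omega_1^J,\dots,\omega_{J-1}^J)-\frac L{5l}.$$

Take $L\ge20C_1$. After undoing the scaling, the weights in group $J$ lie below zero and below all other weights by at least $c/L$.

Finally, $\Gamma(w)\ge q^J|w|^2$ for vectors supported on $A$, and the constrained minimum of $\Gamma$ is at most $Cq^J$. By (18), passing to $\widetilde\Gamma$ moves the minimizer by at most $C\sqrt{\epsilon_0}$. Choose $\epsilon_0$ to make this less than $c/(2L)$. ■

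The next lemma is a quantitative form of the classical expansion of spline approximation error; see Barrow and Smith (1978). Define

$$U(x)=\sum_{\nu\ne0}(\mathrm i\nu)^{-s}E_\nu(x),\qquad\psi_g=-(2\pi)^{-s}g^{(s)}.$$

Let $r(g,N)$ be $g$ minus its $L^2[0,1]$ projection on $\mathcal S_N$.

**Lemma 7** *For a constant $C$ depending only on $p$,*

$$\big\|r(g,N)-N^{-s}\psi_g\,U(N\,\cdot)\big\|\le C\|g\|_{C^{2p+1}}N^{-s-1/2},\qquad\sup_x|r(g,N)(x)|\le C\|g\|_{C^{2p+1}}N^{-s}.$$

**Proof of Lemma 7:** We use two standard facts (de Boor, 2001). First, the Gram matrix of the B-splines, normalized to sum to one, has smallest eigenvalue at least $c/N$. Hence $\sup|u|\le C\sqrt N\|u\|$ on $\mathcal S_N$. Second, a function $u$ whose $(p-1)$th derivative is Lipschitz lies within uniform distance $CN^{-p}\operatorname{ess\,sup}|u^{(p)}|$ of $\mathcal S_N$.

Normalize $\|g\|_{C^{2p+1}}=1$. The Fourier series of the Bernoulli polynomial $B_s$ shows that

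$$\Theta(x):=N^{-s}\psi_g(x)U(Nx)=N^{-s}g^{(s)}(x)B_s(\{Nx\})/s!,$$

where $\{\cdot\}$ is the fractional part. The function $\Theta^{(p-1)}$ is Lipschitz. On a cell with midpoint $x_0$,

$$(g-\Theta)^{(p)}(x)=g^{(p)}(x)-g^{(s)}(x)(x-x_0)+O(N^{-2})=g^{(p)}(x_0)+O(N^{-2}).$$

Subtract a spline whose $p$th derivative takes these constant values, and apply the second fact. This shows that $g-\Theta$ is within uniform distance $CN^{-s-1}$ of $\mathcal S_N$.

An interior B-spline is a multiple of an $s$-fold convolution of indicators of intervals of length $1/N$. It is therefore orthogonal to $U(N\,\cdot)$, and its inner product with $\Theta$ is $O(N^{-s-2})$. The remaining B-splines, at most $2p$ in number, have inner products $O(N^{-s-1})$. By the first fact, the projection of $\Theta$ on $\mathcal S_N$ has norm $O(N^{-s-1/2})$. This gives the first assertion. The second follows from $\sup|u|\le C\sqrt N\|u\|$ on $\mathcal S_N$. ■

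**Lemma 8** *Given $L$ and $\epsilon>0$, there are integers $N_1<N_2<\cdots$ within a bounded distance of powers of two, numbers $\gamma_j\in[1,3]$, and a nonempty open set $\mathcal G\subset C^{2p+1}[0,1]$ such that*

$$\bigg|\,\Big\|\sum_mw_m\,r(g,N_m)\Big\|-\Gamma(w)^{1/2}\bigg|\le\epsilon|w|_*$$

*for all $g\in\mathcal G$ and all finitely supported $w$. No member of $\mathcal G$ belongs to $\mathcal S_{N_1}+\dots+\mathcal S_{N_L}$.*

**Proof of Lemma 8:** Define the strictly positive trigonometric polynomials

$$\mu_j(x)=\begin{cases}1+\frac1{16}(2\cos4\pi x-\cos8\pi x),&j\text{ odd},\\[2pt] 1+\frac1{16}(8\cos2\pi x-4\cos4\pi x-3\cos8\pi x),&j\text{ even}.\end{cases}$$

Their Fourier coefficients $\hat\mu_j(\nu)$ are real and even in $\nu$. Comparison with (4) gives

$$\chi_j=\sum_{\nu\ne0}\hat\mu_j(\nu)(\mathrm i\nu2^j)^{-s}E_{\nu2^j}. \tag{20}$$

Choose an integer $H\ge4$ with $\sqrt L\sum_{|\nu|>H}|\nu|^{-s}\le\epsilon/3$. Set $k_m=(4H)^m$ for $1\le m\le2HL$, and extend this sequence with period $2HL$. Let $k^*=\max_mk_m$. For an integer $j_0$ with $2^{j_0}\ge4Hk^*$, put

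$$N_m=2^{j_0+j(m)}+k_m,\qquad\psi(x)=\prod_{m=1}^{2HL}\mu_{j(m)}(k_mx)^{1/2}.$$

The $N_m$ are increasing. The function $\psi$ is positive and analytic, and it does not depend on $j_0$. Its square is a Riesz product (Zygmund, 1959, Chapter V).

A sum $\sum_{m\le2HL}\nu_mk_m$ with integers $|\nu_m|\le3H$ has magnitude less than $2^{j_0}$, and it vanishes only if every $\nu_m$ is zero. Take $0<|\nu|,|\nu'|\le H$, and write $j=j(m)$ and $j'=j(m')$. Expanding the product gives

$$\int_0^1\psi^2E_{\nu N_m}\overline{E_{\nu'N_{m'}}}\,dx=\begin{cases}0,&\nu2^j\ne\nu'2^{j'},\\ 1,&(m,\nu)=(m',\nu'),\\ \hat\mu_j(\nu)\hat\mu_{j'}(\nu'),&\text{otherwise}.\end{cases} \tag{21}$$

In the first case, a nonzero multiple of $2^{j_0}$ cannot be cancelled by the offsets. In the last case, $m\ne m'$ and $|j-j'|\le\log_2H$. Hence $|m-m'|<2HL$, so $k_m$ and $k_{m'}$ belong to different factors of the product. These factors are $\mu_j$ and $\mu_{j'}$, because one period contains an even number of groups.

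Let $U_H$ be the part of $U$ with $|\nu|\le H$, and set

$$\gamma_j=\sum_{0<|\nu|\le H}\nu^{-2s}\big(1-\hat\mu_j(\nu)^2\big).$$

Since $|\hat\mu_j(\nu)|\le1/4$ for $\nu\ne0$, we have $\gamma_j\in[1,3]$. Equations (20) and (21) give the exact identity

$$\Big\|\sum_mw_m2^{-sj(m)}\psi\,U_H(N_m\,\cdot)\Big\|^2=\Gamma(w). \tag{22}$$

Three approximations remain, each costing at most $\epsilon|w|_*/3$.

First, fix any $\nu\ne0$. The functions $\psi E_{\nu N_m}$ have norm one. Those from different groups are orthogonal, since their frequencies differ by more than the degree of $\psi^2$. Thus

$$\Big\|\sum_mw_m2^{-sj(m)}\psi E_{\nu N_m}\Big\|\le\sqrt L\,|w|_*.$$

By the choice of $H$, we may replace $U_H$ by $U$ in (22).

Second, fix $g_0$ with $\psi_{g_0}=\psi$, and let $g^*=2^{sj_0}g_0$. Lemma 7 and the boundedness of the offsets give

$$\big\|r(g^*,N_m)-2^{-sj(m)}\psi\,U(N_m\,\cdot)\big\|\le C\,2^{-sj(m)}\,2^{-(j_0+j(m))/2},$$

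with $C$ independent of $j_0$. By Cauchy–Schwarz, the total error is at most $C\sqrt L\,2^{-j_0/2}|w|_*$. Choose $j_0$ large.

Third, for each $\nu\ne0$ the functions $E_{\nu N_m}$ are orthonormal, and $\sum_{\nu\neq0}|\nu|^{-s}<\infty$. Lemma 7 therefore implies

$$\Big\|\sum_mw_m\,r(g-g^*,N_m)\Big\|\le C\|g-g^*\|_{C^{2p+1}}|w|_*.$$

Let $\mathcal G$ be a small open ball around $g^*$. If it is small enough, $g^{(s)}$ has no zeros for $g\in\mathcal G$. Then $g$ is not a piecewise polynomial of degree $p$, which gives the last assertion. ■

**Proof of Theorem 2:** Take $L$ and $\epsilon_0$ from Lemma 6, and apply Lemma 8 with $\epsilon=\epsilon_0/6$. Writing $r_w=\sum_mw_mr_m$, we have

$$\big|\,\|r_w\|^2-\Gamma(w)\big|\le\tfrac12\epsilon_0\Gamma(w). \tag{23}$$

We now control the sampling error. In this proof $C$ depends only on the sieve, while the constants in $O(\cdot)$ may also depend on $g$ and $\overline\sigma$. We have $M=O(\lambda)$ and $\zeta_m^2\le CK_m$. Lemma 7 gives $\sup|r_m|=O(K_m^{-s})=O(2^{-sj(m)})$.

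Since $\sum_{m\le M}\zeta_m^2K_m/n\le CK^2/n\to0$, all the normalized design matrices are within $1/2$ of the identity with probability tending to one. On this event $h_{mi}\le CK_m/n$. Since $\sum_m\zeta_m^2\phi_m^2<\infty$, we also have $\sum_{m\le M}|P_mr_m|^2=O_p(1)$. Together with (5) and the law of large numbers, this shows that with probability tending to one, for all $m\le M$,

$$|e|^2\le2\overline\sigma^2n,\qquad|e'r_m|\le\lambda|r_m|,\qquad|P_me|^2+|P_mr_m|^2\le2\overline\sigma^2K+O(\lambda^2).$$

Write $\tilde e_m=e+r_m+\Delta_m$, where

$$\Delta_m=-P_m(e+r_m)+(D_m-I)\hat e_m.$$

The last term has norm at most

$$CK_mn^{-1}(|e|+|r_m|)\le\big(C\overline\sigma K+O(1)\big)n^{-1/2}.$$

It follows that

$$n^{-1}\big(|\Delta_m|^2+|e'\Delta_m|\big)\le\kappa_n:=n^{-1}\big(C\overline\sigma^2K+O(\lambda^2)\big).$$

Condition (3) gives $K^{2s}/n=O(n^{-1/(2s+1)})$ and $\kappa_nK^{2s}\le Cc_0+o(1)$.

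Let $w\in\mathbb R^M$ be any vector that sums to one, and put $\Delta_w=\sum_mw_m\Delta_m$. By Cauchy–Schwarz,

$$1\le\sum_m|w_m|\le CK^s|w|_*.$$

Uniformly over these vectors, we obtain

$$\begin{aligned}
n^{-1}\big(|\Delta_w|^2+|e'\Delta_w|\big)&\le\big(Cc_0+o(1)\big)|w|_*^2,\\
n^{-1}|e'r_w|&=O\big(\lambda\sqrt{MK^{2s}/n}\big)|w|_*^2=o(1)|w|_*^2,\\
n^{-1}|r_w|^2-\|r_w\|^2&=O_p\big(M/\sqrt n\big)|w|_*^2.
\end{aligned}$$

The last line uses the Frobenius norm of the centered sample Gram matrix of the uniformly bounded functions $2^{sj(m)}r_m$. Now define

$$\widetilde\Gamma(w)=CV_n(w)-n^{-1}|e|^2=n^{-1}|r_w+\Delta_w|^2+2n^{-1}e'(r_w+\Delta_w).$$

Choose $c_0$ small. The preceding bounds and (23) imply that, with probability tending to one,

$$|\widetilde\Gamma(w)-\Gamma(w)|\le\epsilon_0\Gamma(w)\quad\text{whenever }\sum_mw_m=1. \tag{24}$$

On this event Lemma 6 applies to the initial active set. The algorithm deletes a member of the highest group, and the remaining set again consists of complete groups followed by a nonempty part of one group. By induction, all groups $j\ge2$ are deleted.

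Hence $\widehat g_{\check w}$ lies in the fixed finite-dimensional space $\mathcal S_{N_1}+\dots+\mathcal S_{N_L}$. By Lemma 8, $g$ is at positive distance from that space. This proves the lower bound.

Finally, let $w$ be $\widehat w$ or $\widehat w_{CV}$. Its criterion value is no larger than that of model $M$, so (24) gives $\Gamma(w)=O(q^{j(M)})=O(K^{-2s})$. Since $w\in\mathcal H$, inequality (23) and the bound on the design matrices yield

$$ISE_n(w)\le2\|r_w\|^2+\frac4n\max_m|P_m(e+r_m)|^2=O(K^{-2s}+\kappa_n)=O(K^{-2p-2}).\qquad■$$
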